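# Adaptive Acceleration without Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a smooth convex function can be minimized when the search direction carries no momentum. We give a step size rule for gradient descent whose every step passes the line search test of the Adaptive Inertial Method, so that the objective never increases. Its error after $N$ oracle calls is $O(N^{-1.1198})$, in any dimension. With the test switched off, the rule has error $O(N^{-1.2722})$. This exponent exceeds the silver exponent $\log_2(1+\sqrt2)=1.2715\ldots$, which is optimal for deterministic schedules fixed in advance. A random schedule attains the same rate in expectation. In the other direction, Hessian-gradient inertia cannot give the rate $O(N^{-2})$. Under the Armijo condition, every method whose step is a polynomial in the current Hessian applied to the current gradient has worst-case error $\Omega(N^{-4/3})$ after $N$ gradients and Hessian-vector products. For Lipschitz Hessians the bound is $\Omega(N^{-14/9})$.

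## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is convex, has a minimizer $x^*$, and has a $D$-Lipschitz gradient. Write $g^k=\nabla f(x^k)$. Long, He, Ye and Zhang [8] proposed the Adaptive Inertial Method (AIM),

$$x^{k+1}=x^k-\beta_k g^k+\mu_k\beta_k\frac{(m^k)^\top g^k}{\|m^k\|^2}\,m^k,\qquad \mu_k\in[0,1). \tag{1.2}$$

The inertial term $m^k$ is arbitrary. For a fixed $\eta\in(0,1)$, the step size must pass the test

$$\beta_k(x^k-x^{k+1})^\top(g^k-g^{k+1})\le\eta\|x^k-x^{k+1}\|^2. \tag{1.3}$$

This test makes AIM a descent method. In three of its instances, the direction does not involve earlier iterates.

- **No inertia:** $\mu_k=0$. This is gradient descent with a line search.
- **Hessian-gradient inertia:** $m^k=\mathrm H_kg^k$ with $\mathrm H_k=\nabla^2f(x^k)$, or a finite difference approximation of this product.
- **Polynomial inertia:** $m^k=q_k(\mathrm H_k)g^k$ for a polynomial $q_k$.

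The general bound stated in [8] is $O(1/k)$, but in the experiments there the second instance behaves like an accelerated method. The authors match it with the regularized Newton method [10], which has rate $O(1/k^2)$, when each Hessian is a multiple of a projection. For general Hessians they do the same with a polynomial of degree $n-1$.

This leaves two questions. Can a method without momentum improve on $O(1/k)$ for all problems (1.1) while passing (1.3) at every step? Can a few Hessian-vector products per step bring it to $O(1/k^2)$? We show that the answers are yes and no.

### Contributions

Let $R=\|x^0-x^*\|$. None of our bounds depends on the dimension.

1. **Acceleration with descent.** Gradient descent can reach error $O(DR^2N^{-1.1198})$ for every $N$, with all steps passing (1.3). The count $N$ includes rejected trial points (Theorem 2.6).

2. **Beyond the silver rate.** Without the test, adaptive step sizes give error $O(DR^2N^{-1.2722})$ after $N$ steps. So does a random schedule drawn before $f$ is seen, in expectation (Theorem 2.7). The gain in the exponent is small, but it shows that adaptivity and randomness each improve the order of convergence of gradient descent.

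3. **Limits of Hessian-gradient inertia.** All three instances above have worst-case error $\Omega(N^{-4/3})$, and $\Omega(N^{-14/9})$ on functions with Lipschitz Hessian. This holds even if the coefficients are chosen with full knowledge of $f$ (Theorem 3.1).

### Related works

Nesterov's method [11] attains the optimal rate $O(N^{-2})$ by using momentum. Grimmer [3] showed that long steps improve the guarantees of plain gradient descent. Altschuler and Parrilo [1] obtained the exponent $p_{\rm s}=\log_2(1+\sqrt2)$ with the silver schedule. After the lower bounds of Ma and Chen [9] and of Ye and Liu [14], Jeong and Hong [6] showed that the silver rate is sharp for predetermined schedules.

For a schedule that must work at every stopping time, Zhang, Lee, Du and Chen [16] obtained the exponent $2p_{\rm s}/(1+p_{\rm s})=1.1195\ldots$. None of these accelerated schedules is a descent method. Huber functions show that a predetermined schedule always descends only if its steps are at most $2/D$, and that its error is then of order at least $1/N$.

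Random step sizes give full acceleration on separable functions [2], and acceleration with unknown smoothness constants is studied in [7]. Shortened line search steps are known to be fast in experiments on quadratics [12]. The self-adaptive rule used in [8] comes from [5].

We borrow three ideas. Our slack (2.2) and joining inequality (2.7) are simplified forms of the composition certificates of Zhang and Jiang [15] and of Grimmer, Shu and Wang [4]. The use of consecutive blocks of growing length comes from [16]. Finally, the lower bound balances a count of long steps on quadratics against the cost of overshooting, as Tsai, Fatkhullin, Zhang and He [13] do for predetermined anytime schedules. The new ingredients are Lemmas 2.3 and 2.4, and a single hard function for all step size rules and polynomial degrees.

### Organization

Section 2 presents the step size rule and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 lists what remains open.

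### Notations

The norm is Euclidean, $f^*=f(x^*)$, and $t_+=\max\{t,0\}$. The *step $h$* from $x$ leads to $x-h\nabla f(x)$. We use the standard inequality [11, Theorem 2.1.5]

$$f(z)-f(y)-\nabla f(y)^\top(z-y)\ge\frac1{2D}\|\nabla f(z)-\nabla f(y)\|^2. \tag{1.4}$$

Adding two copies of it gives cocoercivity: $(\nabla f(z)-\nabla f(y))^\top(z-y)\ge\|\nabla f(z)-\nabla f(y)\|^2/D$.

## 2. Adaptive Step Size Rule

In this section $\mu_k=0$, so the test (1.3) reads

$$(g^k)^\top(g^k-g^{k+1})\le\eta\|g^k\|^2. \tag{2.1}$$

Decreasing $\eta$ makes the test stricter, so we may assume $\eta\le1/2$.

A *block* is a finite run $x_{i+1}=x_i-\beta_i\nabla f(x_i)$ with positive step sizes, leading from a point $y$ to a point $z$. Its *length* is $T=\sum_i\beta_i$. Its *mean gradient* is $u=(y-z)/T$, and its *model* is

$$\ell(x)=\frac1T\sum_i\beta_i\big[f(x_i)+\nabla f(x_i)^\top(x-x_i)\big].$$

The model is an affine minorant of $f$ with gradient $u$. The *error* and the *slack* of the block are

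$$e=f(z)-\ell(z)\ge0,\qquad S=\frac{T^2}2\big(\|u\|^2-\|\nabla f(z)\|^2\big)-Te. \tag{2.2}$$

The slack may have either sign. It can be computed from the values and gradients at the iterates.

Fix the constants

$$\rho=1+\sqrt2,\qquad a=\rho^{-2},\qquad \xi=0.05,\qquad \alpha=0.786.$$

The following procedure runs a block of length $T$ from the current point. Its second argument $E>0$ is a tolerance for negative slack.

> **Advance$(T,E)$.** If $T\le\eta/D$, take the step $T$ and return. Otherwise, write Call$(r,w)$ for Advance$(rT,\;r^\alpha E/w)$, and let $A$ denote the length covered so far in the present call.
>
> 1. Call$(a,1)$. Let $S_1$ be the slack of this block.
> 2. Try the step $aT/\rho$.
> 3. Call$((1-\xi)a,\ \rho^2)$. Let $S_2$ be the slack of this block.
> 4. Let $\bar S$ be the slack of the whole run in lines 1–3, and put $\Delta=S_1+\rho^2S_2-\bar S$. If $\Delta>E/1000$, then *wait*: Call$(\xi a,\ \rho^2/\xi^2)$.
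> 5. Put $r=(T-A)/(T+A)$ and try the step $rA$.
> 6. Call$(r,\ r^{-2})$.
>
> In **free mode**, every tried step is taken.
>
> In **descent mode**, a tried step is taken if it passes (2.1). Otherwise it is rejected, and all remaining lines are replaced by Call$(r,r^{-2})$ with $r=1-A/T$.

**Remark.** The block has length exactly $T$, because $A+rA+rT=T$ in line 5. Every subcall has relative length in $[\xi a,1-a]$, so the recursion terminates. The history of the run affects only the step sizes. The direction is always the current negative gradient.

### 2.1. Theoretical Insight for the Slack

We first record what the slack says about a single block.

**Lemma 2.1.** *A block from $y$ to $z$, with length $T$ and slack $S$, satisfies*

$$2T[f(z)-f^*]+2S\le\|y-x^*\|^2, \tag{2.3}$$

$$S\le\frac{T^2}2\big(\|\nabla f(y)\|^2-\|\nabla f(z)\|^2\big). \tag{2.4}$$

*A single step $T\le\eta/D$ passes (2.1) and has $S\ge0$.*

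*Proof.* From $\ell(x^*)\le f^*$ we get $f(z)-f^*\le e+u^\top(z-x^*)$. So the left side of (2.3) is at most

$$T^2\|u\|^2+2Tu^\top(z-x^*)\le\|z+Tu-x^*\|^2=\|y-x^*\|^2.$$

Let $g=\nabla f(y)$. Then

$$f(z)-e+T\|u\|^2=\ell(y)\le f(y)\le f(z)+Tg^\top u.$$

Hence $e\ge\frac T2(\|u\|^2-\|g\|^2)$, which gives (2.4).

For a single step, let $g^+=\nabla f(z)$. The test holds because $g^\top(g-g^+)\le DT\|g\|^2$. Since $T\le1/D$, inequality (1.4) gives

$$f(y)-f(z)\ge Tg^\top g^++\frac T2\|g-g^+\|^2=\frac T2\big(\|g\|^2+\|g^+\|^2\big).$$

As $u=g$ and $e=f(z)-f(y)+T\|g\|^2$, this says $S\ge0$. ∎

The analysis rests on an exact formula for two blocks joined by a step.

**Lemma 2.2.** *Let a block with length $A$ and slack $S_1$ end at $y$, and let $g=\nabla f(y)$. Follow it by a step $h\ge0$, and then by a block ending at $z$ with length $B$, slack $S_2$, mean gradient $u$, model $\ell$ and error $e$. Put*

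$$T=A+h+B,\qquad v=g-u,$$

$$P=f(z)-f(y)-g^\top(z-y)\ge0,\qquad Q=f(y)-\ell(y)\ge0.$$

*Then the whole run has slack*

$$S=S_1+\frac{T^2}{B^2}S_2+\frac{A+h}{B+h}\left[AP+TQ+\Big(\frac{T(B+h)}B-A\Big)e+\frac{AB-hT}2\|v\|^2\right]. \tag{2.5}$$

*Proof.* Let $u_1$ and $e_1$ be the mean gradient and error of the first block, and let $d=y-z=hg+Bu$. Since $\ell(y)=f(z)-e+u^\top d$,

$$f(z)-f(y)=e-Q-u^\top d. \tag{2.6}$$

The error $\bar e$ of the whole run therefore satisfies

$$\begin{aligned}T\bar e&=A\big[f(z)-f(y)+e_1+u_1^\top d\big]+h\big[f(z)-f(y)+g^\top d\big]+Be\\&=Ae_1+Au_1^\top d+Te-(A+h)Q+(d-Tu)^\top d.\end{aligned}$$

Substituting into $S=\frac12\|Au_1+d\|^2-\frac{T^2}2\|\nabla f(z)\|^2-T\bar e$ gives

$$S=\Big[\frac{A^2}2\|u_1\|^2-Ae_1\Big]+\Big[\frac{T^2}2\big(\|u\|^2-\|\nabla f(z)\|^2\big)-Te\Big]-\frac12\|Tu-d\|^2+(A+h)Q.$$

The first bracket equals $S_1+\frac{A^2}2\|g\|^2$, and the second equals $\frac{T^2}{B^2}S_2+\frac{T(A+h)}Be$. Also $Tu-d=Ag-(A+h)v$. Thus

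$$S=S_1+\frac{T^2}{B^2}S_2+(A+h)\Big[Ag^\top v-\frac{A+h}2\|v\|^2+\frac TBe+Q\Big].$$

By (2.6), $P=e-Q+v^\top d=e-Q+(B+h)g^\top v-B\|v\|^2$. Eliminating $g^\top v$ and using $(A+h)(B+h)=AB+hT$ yields (2.5). ∎

We need two cases of (2.5). If $hT=AB$, then

$$S\ge S_1+\frac{T^2}{B^2}S_2. \tag{2.7}$$

If $h=0$, then

$$S=S_1+\frac{T^2}{B^2}S_2+\psi(A),\qquad \psi(A)=A^2\Big(\frac{P+Q}B+\frac{\|v\|^2}2\Big)+A(Q+e). \tag{2.8}$$

The two coefficients of $\psi$ are nonnegative and *depend only on the second block*.

With $A=B$ and $h=A/\rho$, inequality (2.7) multiplies the length by $\rho$ while doubling the work. This is the source of the silver exponent. Lines 1–3 of Advance perform this join but stop the second block early, which can create a deficit $\Delta$. The next lemma shows that a short wait turns any deficit into a much larger surplus.

**Lemma 2.3.** *Suppose lines 1–3 have been executed with the step in line 2 taken. Append any block of length $\xi aT$. Let $S_3$ be its slack and $\hat S$ the slack of the extended run. Then*

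$$V:=\hat S-S_1-\rho^2S_2-\frac{\rho^2}{\xi^2}S_3\ \ge\ \max\{0,\,15\Delta\}.$$

*Proof.* Put $t=aT$, and let $\psi$ be the function in (2.8) for the appended block. The extended run has length $(2+1/\rho)t=\rho t$. We decompose it in two ways.

First, attach the appended block to the run of lines 1–3, which has length $(\rho-\xi)t$. By (2.8),

$$V=\psi\big((\rho-\xi)t\big)-\Delta.$$

Second, attach it to the block of line 3 alone. This gives a block of length $t$ with slack $S_2+S_3/\xi^2+\psi((1-\xi)t)$. Joining that block to the block of line 1 by (2.7) gives

$$V\ge\rho^2\psi\big((1-\xi)t\big)\ge0.$$

Since $\psi(A)/A^2$ is nonincreasing,

$$V+\Delta=\psi\big((\rho-\xi)t\big)\le\Big(\frac{\rho-\xi}{\rho(1-\xi)}\Big)^2V\le1.063\,V.$$

Hence $\Delta\le V/15$. ∎

This lemma explains the gain over the silver rate. Stopping early saves a fraction of order $\xi$ of the work. The deficits are repaid by waiting in a fraction of order $\xi$ of the calls, and a wait has relative cost of order $\xi^\alpha$. For small $\xi$, the saving exceeds the resulting cost of order $\xi^{1+\alpha}$.

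A rejected step also creates a surplus.

**Lemma 2.4.** *Suppose the step $h$ from $y$ fails (2.1), and let $g=\nabla f(y)$. For every block of length $B\ge2h$ starting at $y$, the function in (2.8) satisfies*

$$\psi(A)\ge\frac{\eta^2A^2\|g\|^2}{8DB}.$$

*Proof.* Let the block end at $z$, and put $W=P/B+\|v\|^2/2$. Then $\psi(A)\ge A^2W$. By (1.4),

$$\|g-\nabla f(z)\|^2\le2DP\le2DBW.$$

Let $y'=y-hg$ and $\delta=\nabla f(y')-\nabla f(z)$. Since $y'-z=(B-h)g-Bv$, cocoercivity gives

$$(B-h)\,g^\top\delta\ge\frac{\|\delta\|^2}D-B\|\delta\|\|v\|\ge-\frac{DB^2}4\|v\|^2.$$

Thus $-g^\top\delta\le DBW$. The failure of the test now implies

$$\eta\|g\|^2<g^\top\big(g-\nabla f(z)\big)-g^\top\delta\le\|g\|\sqrt{2DBW}+DBW.$$

This is impossible if $DBW\le\eta^2\|g\|^2/8$. ∎

### 2.2. Convergence Results

Put $T_*=\xi a\eta/D$. We consider only calls with $T\ge T_*$, a property that subcalls inherit. Write $\tau=T/T_*$, and let $K$ be the number of leaves in the recursion tree of the call.

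Each leaf has length at least $T_*$, so $K\le\tau$. Each internal node has at least two children and tries at most two steps. Hence the call evaluates $f$ and $\nabla f$ at no more than $3K$ new points.

Let $(r_i,w_i)$ be the arguments of the direct subcalls of an internal node. The relative lengths that occur when no step is rejected are as follows.

| Subcall | $r$ | Upper bound on $r^\alpha$ |
|---|---|---|
| Line 1 | $0.171572\ldots$ | $0.2502$ |
| Line 3 | $0.162994\ldots$ | $0.2404$ |
| Line 4 | $0.008578\ldots$ | $0.0238$ |
| Line 6, no wait | $0.422844\ldots$ | $0.5084$ |
| Line 6, after a wait | $0.414213\ldots$ | $0.5002$ |

At such a node, therefore,

$$\sum_ir_i^\alpha\le0.999\ \text{ without a wait},\qquad \sum_ir_i^\alpha\le1.015\ \text{ with a wait}. \tag{2.9}$$

Every internal node, including one with a rejection, satisfies

$$\sum_ir_i^\alpha\le1.4,\qquad \sum_i\frac{r_i^{2\alpha-1}}{w_i}\le0.99. \tag{2.10}$$

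For the first bound, there are at most four subcalls and $\sum r_i\le1$, so the sum is at most $4^{1-\alpha}$. For the second, a rejection in line 2 gives the sum $a^{2\alpha-1}+(1-a)^{2\alpha+1}<0.365+0.617$. In all other cases the last subcall has $r<0.6$, and the sum is less than $0.365(1+2\rho^{-2})+0.36<0.86$.

**Lemma 2.5.** *Let Advance$(T,E)$ produce a block with slack $S$. In free mode put $Z=0$. In descent mode, suppose all its iterates have gradient norm at least $G>0$, and put $Z=300DE/(\eta^2TG^2)$. Then*

$$K\le\tau^\alpha\Big(1+\frac SE+100Z\Big). \tag{2.11}$$

*Proof.* We use induction on the recursion tree. At a leaf, $K=1$, $\tau\ge1$ and $S\ge0$.

At an internal node, let $S_i$ be the slacks of the subcalls, and put $U=S-\sum_iw_iS_i$. Subcall $i$ has

$$\tau_i=r_i\tau,\qquad E_i=r_i^\alpha E/w_i,\qquad Z_i=r_i^{\alpha-1}Z/w_i.$$

Summing (2.11) over the subcalls and using (2.10) gives

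$$K\le\tau^\alpha\Big(\sum_ir_i^\alpha+\frac{S-U}E+99Z\Big).$$

It remains to show

$$\sum_ir_i^\alpha-\frac UE\le1+Z. \tag{2.12}$$

Suppose the node rejects no step. Lines 5 and 6 have $h=rA$ and $B=rT$, so (2.7) applies to them. Without a wait, it gives $U\ge-\Delta\ge-0.001E$. With a wait, Lemma 2.3 gives $U\ge V\ge15\Delta>0.015E$. In both cases (2.12) follows from (2.9).

Suppose the node rejects a step $h$ after covering length $A\ge aT$. In both line 2 and line 5, the remaining length $B=T-A$ is at least $2h$. By Lemma 2.4,

$$\psi(A)\ge\frac{a^2\eta^2TG^2}{8D}\ge\frac EZ.$$

By (2.8), $U$ equals $\psi(A)$, $\psi(A)-\Delta$ or $\psi(A)+V$. These cases correspond to a rejection in line 2, in line 5 without a wait, and in line 5 after a wait. In each of them $U/E\ge1/Z-0.001$. Now (2.12) follows from (2.10) and $Z+1/Z\ge2$. ∎

The descent method calls Advance with linearly growing lengths.

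> **Descent method.** Repeat the following *phase* while the gradient is nonzero. Let $G$ be half the current gradient norm. For $i=1,2,\dots$, run Advance$(i/D,\ iG^2/D^2)$ in descent mode. End the phase, interrupting the current call, as soon as an iterate has gradient norm at most $G$.

**Theorem 2.6.** *Every step of the descent method passes (1.3). After $N\ge1$ oracle calls, including those at rejected points, the current iterate $x$ satisfies*

$$f(x)-f^*\le\frac{CDR^2}{N^{1.1198}},$$

*where $C$ depends only on $\eta$. If $f$ is $\sigma$-strongly convex, then each phase takes at most $C(D/\sigma)^{0.893}\log(2D/\sigma)$ oracle calls.*

*Proof.* Tried steps are taken only if they pass the test, and the steps at leaves pass it by Lemma 2.1. Since $\eta\le1/2$, convexity and (2.1) give

$$f(x^{k+1})\le f(x^k)-\beta_k(g^k)^\top g^{k+1}\le f(x^k)-\frac{\beta_k}2\|g^k\|^2. \tag{2.13}$$

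It follows that

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\beta_k[f(x^k)-f^*]+\beta_k^2\|g^k\|^2\le\|x^k-x^*\|^2.$$

So all iterates lie within distance $R$ of $x^*$.

Consider one phase. It starts with $f-f^*\le2GR$ and $2G\le DR$. By (2.13), its step sizes sum to at most $4R/G$. The number $m$ of its uninterrupted calls therefore satisfies $m^2\le8DR/G$.

Let $K_i$ be the number of leaves in call $i$, and let $\chi_iG^2$ be the squared gradient norm after that call, with $\chi_0=4$. These calls have $Z=300/\eta^2$. By (2.11) and (2.4),

$$K_i\le\Big(\frac i{\xi a\eta}\Big)^\alpha\Big[1+100Z+\frac i2(\chi_{i-1}-\chi_i)\Big],\qquad 1\le i\le m.$$

Divide by $i^{1+\alpha}$ and sum. The last term telescopes, so $\sum_iK_i/i^{1+\alpha}\le C\log(m+2)$. The interrupted call costs at most $C(m+1)$, because $K\le\tau$. Hence the phase costs at most

$$C(m+1)^{1+\alpha}\log(m+2)\le C'(DR/G)^{0.893}\log(DR/G).$$

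Let $0<\epsilon\le DR^2$. A phase that starts with $f-f^*>\epsilon$ has $G>\epsilon/(2R)$, and $G$ at least halves from one phase to the next. Summing the geometric series, the error falls to $\epsilon$ within

$$C(DR^2/\epsilon)^{0.893}\log(2DR^2/\epsilon)$$

oracle calls. By (2.13) it stays at most $\epsilon$. The first bound follows because $0.893\times1.1198<1$.

Under strong convexity, a phase starts with $f-f^*\le2G^2/\sigma$. Then $m^2\le8D/\sigma$, and the same count applies. ∎

We now remove the test.

**Theorem 2.7.** *There is an absolute constant $C$ such that the following hold for every $N\ge6$, with*

$$p=1/\alpha=1.2722\ldots>\log_2(1+\sqrt2).$$

*(a) Given $D$ and a bound $\bar R\ge R$, a deterministic adaptive rule takes $N$ gradient steps with positive step sizes, queries $f$ only at the iterates, and guarantees*

$$f(x^N)-f^*\le CD\bar R^2N^{-p}.$$

*(b) There is a random schedule of $N$ positive step sizes, whose law depends only on $N$ and $D$, such that for every $f$ and $x^0$,*

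$$\mathbb E[f(x^N)-f^*]\le CDR^2N^{-p}.$$

*Proof.* Use free mode with $\eta=1/2$ and $T=T_*(N/6)^{1/\alpha}$, so that $\tau^\alpha=N/6$. A run with fewer than $N$ steps is padded with steps $1/D$, which do not increase $f$.

(a) Run Advance$(T,\bar R^2)$. By (2.3), $S\le\bar R^2/2$. Then (2.11) gives $3K\le N$. It also gives $S\ge-\bar R^2$, since $K\ge0$. A second use of (2.3) bounds the final error by $3\bar R^2/(2T)$.

(b) In line 4, wait with probability $1/16$, independently of everything else. The step sizes now depend only on these coin flips. We claim that $\mathbb EK\le\tau^\alpha$ and $\mathbb ES\ge0$ for every call and every starting point. Both hold at a leaf.

The first claim follows by induction from (2.9), because

$$\tfrac{15}{16}\cdot0.999+\tfrac1{16}\cdot1.015=1.$$

For the second, the length and weight of each subcall are determined before it starts. Hence $\mathbb E\sum_iw_iS_i\ge0$ by induction. As in Lemma 2.5, $U\ge-\Delta$ without a wait and $U\ge15\Delta$ with a wait. The coin is independent of $\Delta$, so $\mathbb EU\ge0$. This proves the claim.

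By (2.3), the expected final error is at most $R^2/(2T)$. By Markov's inequality, the event $3K\le N$ has probability at least $1/2$, and this event depends only on the coins. Draw the schedule conditioned on it. Since the error is nonnegative, its expectation at most doubles. ∎

## 3. Limits of Hessian-gradient Inertia

We now allow the direction to use the current Hessian. A *Krylov step of cost $s$* has the form

$$x^{k+1}=x^k-q_k(\mathrm H_k)g^k,\qquad \deg q_k\le s-1, \tag{3.1}$$

where $q_k$ is any real polynomial. It uses one gradient and $s-1$ Hessian-vector products. When $s=2$, we also allow $\mathrm H_kg^k$ to be replaced by $[g^k-\nabla f(x^k-\varepsilon g^k)]/\varepsilon$ with $0<\varepsilon\le1/D$.

This model includes the three instances of AIM listed in Section 1. It also includes regularized Newton steps computed by conjugate gradients started at zero.

Every AIM step $d=x^{k+1}-x^k$ satisfies the Armijo condition

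$$f(x^{k+1})\le f(x^k)+(1-\eta)(g^k)^\top d. \tag{3.2}$$

Indeed, (1.2) gives $\|d\|^2\le-\beta_k(g^k)^\top d$. The test (1.3) then gives $(g^{k+1})^\top d\le(1-\eta)(g^k)^\top d$, and convexity yields (3.2).

**Theorem 3.1.** *Fix $\eta\in(0,1)$ and an entry $\nu$ of the following table.*

| Condition on the iterates | $f\in C^2$ | $\nabla^2f$ is 1-Lipschitz |
|---|---|---|
| Armijo condition (3.2) | $4/3$ | $14/9$ |
| $f(x^k)\le f(x^0)$ for all $k$ | $3/2$ | $18/11$ |

*There is $c>0$ such that, for all sufficiently large $N$, some convex $f$ in the indicated class, with $D=1$ and $\|x^*\|\le3$, has the following property. Every sequence of Krylov steps from $x^0=0$ that has total cost at most $N$ and obeys the indicated condition ends at a point $x^k$ with*

$$f(x^k)-f^*\ge cN^{-\nu}.$$

### 3.1. The Hard Function

The function has a quadratic part, which limits the number of long steps, and a sequence of walls, which limits their size.

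For a positive integer $I$, put $J=24I$ and $b=J^{-3/2}$. Let $\omega=b$ for the $C^2$ column, and $\omega=1$ for the Lipschitz column. Define $\varphi\in C^2(\mathbb R)$ by $\varphi(t)=0$ for $t\le0$ and $\varphi''(t)=\min\{1,t/\omega\}$ for $t\ge0$. Then $\varphi(b)=b^3/(6\omega)$. Put

$$\Theta=\frac{24}{(1-\eta)J\varphi(b)}\ \text{ for the first row},\qquad \Theta=\frac5{\varphi(b)}\ \text{ for the second row}.$$

In all cases $\Theta\ge30J^2$. Moreover, $\Theta$ is a constant multiple of $I^\kappa$, with $\kappa=2,\,7/2$ in the first row and $\kappa=3,\,9/2$ in the second.

Choose the least $I$ with $I\Theta\ge512N^2$. Then $I$ grows as a positive power of $N$, and

$$\Theta=O\big(N^{2\kappa/(\kappa+1)}\big)=O(N^\nu). \tag{3.3}$$

Let $m=N+1$, $\gamma=1/(\Theta\sqrt J)$, and $\lambda_i=\sin^2\frac{(2i-1)\pi}{4m}$. For $x=(y,z)\in\mathbb R^m\times\mathbb R^J$, define

$$f(y,z)=\frac12\sum_{i=1}^m\lambda_i\Big(y_i-\frac1{\sqrt{m\Theta}}\Big)^2+\sum_{j=1}^JF_j(z_j),\qquad F_j(t)=-\gamma t+\varphi(t-jb).$$

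The Hessian is diagonal with entries in $[0,1]$, and it is $(1/\omega)$-Lipschitz. Since $2\gamma\le b\le\omega$, the minimizer of $F_j$ is $jb+\sqrt{2\gamma\omega}\le2/\sqrt J$. Therefore

$$\|x^*\|\le3,\qquad f(0)-f^*\le3/\Theta. \tag{3.4}$$

### 3.2. Proof of Theorem 3.1

Let $P_l=f(x^{l+1})-f(x^l)-(g^l)^\top(x^{l+1}-x^l)\ge0$. The Armijo condition is equivalent to

$$P_l\le\frac\eta{1-\eta}\big[f(x^l)-f(x^{l+1})\big]. \tag{3.5}$$

In particular it implies descent. So in both rows, every iterate satisfies $f(x^l)-f^*\le3/\Theta$.

**Few steps are long.** Let $p(\lambda)=\prod_{l<k}(1-\lambda q_l(\lambda))$. This polynomial has degree at most $N$, and $p(0)=1$. Finite differences are exact on the quadratic coordinates, so

$$y_i^k-y_i^*=-\frac{p(\lambda_i)}{\sqrt{m\Theta}}.$$

Since $\lambda_i\ge1/(4m^2)$, the bound on $f(x^k)-f^*$ gives $|p(\lambda_i)|\le5m^{3/2}$.

Expand $p(\lambda)=\sum_{j=0}^Nc_j\mathsf T_j(1-2\lambda)$ in Chebyshev polynomials. The numbers $1-2\lambda_i$ are the zeros of $\mathsf T_m$, so discrete orthogonality gives $|c_j|\le10m^{3/2}$. The polynomial $\mathsf T_j(1-2\lambda)$ has positive zeros and equals 1 at the origin. Thus, for complex $\lambda$,

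$$|\mathsf T_j(1-2\lambda)|\le\mathsf T_j(1+2|\lambda|)\le\exp\big(2j\sqrt{|\lambda|}\big).$$

With $\Lambda=\log(10m^{5/2})$, we obtain

$$\log|p(\lambda)|\le\Lambda+2N\sqrt{|\lambda|}.$$

Let $r_1\le r_2\le\cdots$ be the moduli of the complex zeros of $p$, counted with multiplicity. Jensen's formula on the circle of radius $4r_i$ gives $i\le\Lambda+4N\sqrt{r_i}$. For large $N$ we have $I\ge2\Lambda$, and hence

$$\sum_{i>I}\frac1{r_i}\le\sum_{i>I}\frac{64N^2}{i^2}\le\frac{64N^2}I\le\frac\Theta8.$$

Now $q_l(0)$ is the sum of the reciprocals of the zeros of $1-\lambda q_l(\lambda)$. Call step $l$ *exceptional* if it contributes one of the first $I$ zeros of $p$. There are at most $I$ exceptional steps, and

$$\sum_{l\text{ not exceptional}}|q_l(0)|\le\Theta/8. \tag{3.6}$$

**Long steps cross few walls.** Put

$$\theta_l=\frac J\Theta\sum_{i<l}q_i(0),\qquad \bar\theta_l=\max_{0\le i\le l}\theta_i.$$

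If $j\ge\bar\theta_l+1$, then

$$z_j^i=b\theta_i\qquad\text{for all } i\le l+1. \tag{3.7}$$

This follows by induction on $i$. When $z_j^i\le(j-1)b$, the gradient entry is $-\gamma$ and the Hessian entry is zero. The finite difference entry also vanishes, because $\varepsilon\gamma\le b$. So step $i$ adds $\gamma q_i(0)=b(\theta_{i+1}-\theta_i)$ to this coordinate.

Define

$$n_l=\min\{\bar\theta_{l+1},J/2\}-\min\{\bar\theta_l,J/2\},\qquad\text{so that}\qquad 0\le n_l\le\frac J\Theta|q_l(0)|.$$

Suppose $n_l>3$. Then the interval $[\bar\theta_l+1,\ \bar\theta_l+n_l-1]$ contains at least $\max\{1,n_l-3\}$ indices $j\in\{1,\dots,J\}$. By (3.7), each of them has $z_j^l\le jb$ and $z_j^{l+1}\ge jb+b$.

In the first row, each such coordinate contributes at least $\varphi(b)$ to $P_l$, and all other contributions are nonnegative. Summing (3.5) and using (3.4) gives

$$\varphi(b)\sum_l(n_l-3)_+\le\frac3{(1-\eta)\Theta}=\frac{J\varphi(b)}8.$$

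In the second row, one such coordinate would give, by convexity of $F_j$,

$$f(x^{l+1})-f^*\ge F_j(z_j^{l+1})-F_j(jb)\ge\varphi(b)-\gamma b\ge4/\Theta,$$

which is impossible. In both rows, therefore,

$$\sum_l(n_l-3)_+\le J/8. \tag{3.8}$$

**The last walls are not reached.** Apply (3.8) to the exceptional steps and (3.6) to the others. This gives

$$\min\{\bar\theta_k,J/2\}=\sum_{l<k}n_l\le3I+\frac J8+\frac J8=\frac{3J}8.$$

Hence $\bar\theta_k\le3J/8$. By (3.7), each of the $J/4$ indices $j>3J/4$ satisfies

$$F_j(z_j^k)-\min F_j\ge\gamma b(j-\theta_k)\ge\frac{\gamma bJ}4=\frac1{4\Theta J}.$$

Thus $f(x^k)-f^*\ge1/(16\Theta)$, and (3.3) completes the proof. ∎

**Remark.** Hessian-gradient inertia has cost 2 per step. Its worst-case error after $k$ steps is therefore $\Omega(k^{-14/9})$ on functions with Lipschitz Hessian, however $\beta_k$ and $\mu_k$ are chosen subject to (1.3). So the $O(1/k^2)$ rate obtained in [8] for special Hessians does not extend to that class. The walls are essential here: on a quadratic, one Krylov step of cost $N$ reproduces conjugate gradients and has error $O(N^{-2})$.

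## 4. Conclusions

Gradient descent can be accelerated on all smooth convex functions without momentum and without ever increasing the objective. If increases are allowed, adaptive or random step sizes improve on the silver exponent. Under the Armijo condition, no polynomial in the current Hessian recovers Nesterov's rate when every product is counted.

We have not determined the optimal exponents. For descent methods without momentum, the best exponent lies between $1.1198$ and $4/3$. The constants in Advance were chosen to keep the proof short, and we have not tested the rule numerically. It also remains open whether the lower bound extends to inertial terms built from a bounded number of earlier gradients.
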